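\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title[On strong consistency of drift estimates]{On an elementary proof of
strong consistency of drift estimates in models with fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kozachenko, Melnikov and Mishura bounded the growth of the fractional
derivative of fractional Brownian motion and deduced the strong consistency of
two drift estimates. We give a short self-contained proof of this result,
including the Gaussian tail bound for the random constant. The proof uses the
derivative of a running mean, Jensen's inequality and the expectation of one
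double integral. It also replaces the factor $(\log T)^p$, $p>1$, by the optimal
factor $(\log\log T)^{1/2}$. In addition, a short proof is given for the
consistency of the maximum likelihood estimate in the Ornstein--Uhlenbeck model
with variable coefficients.
\end{abstract}

\maketitle

\section{Introduction}

In a diffusion model, the error of the usual drift estimate is a martingale
divided by its bracket, and consistency follows from the law of large numbers.
Models with long memory are often driven by a fractional Brownian motion (fBm)
$B^H$ with $H>\frac12$. The error of the analogous estimate then contains a
pathwise integral with respect to $B^H$, which is not a martingale. This
integral is controlled by a fractional derivative of $B^H$, so one has to know
how fast the derivative grows with the observation time $T$.

The answer was given by Kozachenko, Melnikov and Mishura \cite{KMM}. They proved
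that, for $1-H<\alpha<1$ and $p>1$, the derivative of order $1-\alpha$ grows at
most like $\xi\,T^{H+\alpha-1}(\log T)^p$, where $\xi$ has a Gaussian tail
(Theorem~3 there). From this they obtained the strong consistency of their
estimates in the general fractional and mixed models (Theorems~4 and~6). The
bound together with these consequences is what we call the main theorem of
\cite{KMM}. Its proof combines a metric entropy inequality, two general theorems
on Gaussian fields and an appendix of covariance estimates. The method was
extended to multifractional processes in \cite{DKMR}.

The simplest earlier argument known to us is due to Mishura, Ralchenko, Seleznev
and Shevchenko \cite[Theorem~1]{MRSS}, who wrote it for intervals of length at
most one. It takes the modulus of continuity of $B^H$ from a theorem of Marcus
\cite{Marcus}, obtains moments from Fernique's theorem, passes to the half-line
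by self-similarity and a sum over dyadic horizons, and applies Fernique's
theorem again to get the tail. Another route starts from the
Garsia--Rodemich--Rumsey inequality \cite{GRR}. It was applied to the fractional
derivative on a bounded interval in \cite{NR} and to increments of fBm on the
half-line in \cite{HR}. Closest to us in spirit is Chevallier \cite{Chev}, who
treats Brownian increments on the half-line by this inequality and a union bound
over horizons.

The proof below needs none of these results. It involves no chaining, no
Gaussian concentration, no self-similarity and no division of the time axis into
blocks. We write down one weighted double integral $R$ with $ER\le\sqrt2$, and
Jensen's inequality bounds every increment of $B^H$ in terms of $\log R$. Local
regularity, growth at infinity and the tail of $\xi$ are all read off from this
one bound. The only facts used about $B^H$ are the continuity of its paths and
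the law of a single increment.

The ingredients are classical. Up to constants, our Lemma~\ref{lem:mean} is a
special case of the inequality of \cite{GRR}, from which the idea of an
exponential double integral is taken; we prove it directly in a few lines. The
formula for the derivative of a running mean is familiar from proofs of Hardy's
inequality in fractional Sobolev spaces \cite[Section~1.4.4]{Grisvard}.
Comparison with local averages followed by convexity is the mechanism of
\cite{KR} and \cite{Bednorz}, and our convexity step is the Gibbs
(Donsker--Varadhan) entropy inequality. What we add is their combination with a
weight that treats the whole half-line at once.

Section~2 recalls the models and the estimates. Section~3 contains the complete
proof of the growth bound. Strong consistency is deduced in Section~4. There we
also give a separate short proof of the Ornstein--Uhlenbeck result
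\cite[Theorem~9]{KMM}. A routine differentiation needed only for that model is
left to the Appendix.

\section{Models, estimates and preliminaries}

\subsection{Description of the models}
All processes are adapted to a filtration satisfying the usual conditions on a
complete probability space.

\begin{definition}
An fBm with Hurst index $H\in(0,1)$ is a centered Gaussian process
$\{B^H_t,\ t\ge0\}$ with continuous paths such that $B^H_0=0$ and
$E(B^H_t-B^H_s)^2=|t-s|^{2H}$.
\end{definition}

For $1-H<\alpha<1$ and $0<s<T$ consider the fractional derivatives
\begin{align*}
(\D^\alpha_{0+}f)(s)&=\frac1{\Gamma(1-\alpha)}\Big(\frac{f(s)}{s^\alpha}
 +\alpha\int_0^s\frac{f(s)-f(u)}{(s-u)^{1+\alpha}}\,du\Big),\\
(\D^{1-\alpha}_{T-}B^H_{T-})(s)&=\frac1{\Gamma(\alpha)}
 \Big(\frac{B^H_T-B^H_s}{(T-s)^{1-\alpha}}
 +(1-\alpha)\int_s^T\frac{B^H_u-B^H_s}{(u-s)^{2-\alpha}}\,du\Big).
\end{align*}
We omit the customary unimodular factors, which cancel in the next formula.

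\begin{definition}[\cite{Zahle}, \cite{NR}]
If $\D^\alpha_{0+}f\in L_1[0,T]$, the pathwise integral of $f$ is
\begin{equation}\label{eq:int}
\int_0^Tf\,dB^H=\int_0^T(\D^\alpha_{0+}f)(s)\,
(\D^{1-\alpha}_{T-}B^H_{T-})(s)\,ds.
\end{equation}
\end{definition}

For $0\le s<t$ put
\[
\Lambda_\alpha(s,t)=\frac{|B^H_t-B^H_s|}{(t-s)^{1-\alpha}}
+\int_s^t\frac{|B^H_u-B^H_s|}{(u-s)^{2-\alpha}}\,du .
\]
Since $\Gamma(\alpha)\ge1$, we have
\begin{equation}\label{eq:basic}
\Big|\int_0^Tf\,dB^H\Big|\le\sup_{0\le s<T}\Lambda_\alpha(s,T)
\int_0^T|(\D^\alpha_{0+}f)(s)|\,ds .
\end{equation}

In the statistical part $H>\frac12$, and we observe a continuous solution of
\begin{equation}\label{eq:sde}
X_t=x_0+\theta\int_0^ta(s,X_s)\,ds+\int_0^tb(s,X_s)\,dB^H_s
+\int_0^tc(s,X_s)\,dW_s .
\end{equation}
Here $\theta\in\RR$ is unknown and $W$ is a Wiener process, which may depend on
$B^H$. The growth and smoothness conditions on $a,b,c$ in \cite{KMM} guarantee
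that a unique solution exists. We take the solution as given and work only with
the representations of the estimates recalled next.

\subsection{Construction of the estimates}
First let $c\equiv0$, and assume:
\begin{itemize}
\item[$(B)$] $b(t,X_t)\ne0$, and $\varphi(t)=a(t,X_t)/b(t,X_t)$ is a.s.\ locally
square integrable.
\end{itemize}
Under the hypotheses of \cite[Theorem~4]{KMM} the process $\varphi$ is
continuous, so $(B)$ holds. The observable process
$Y_t=\int_0^tb(s,X_s)^{-1}dX_s=\theta\int_0^t\varphi\,ds+B^H_t$ gives the
estimate
\begin{equation}\label{eq:est2}
\theta^{(2)}_T=\frac{\int_0^T\varphi\,dY}{\int_0^T\varphi^2\,ds}
=\theta+\frac{\int_0^T\varphi\,dB^H}{\int_0^T\varphi^2\,ds}.
\end{equation}

In the mixed model put $\varphi_1(t)=a(t,X_t)/c(t,X_t)$,
$\varphi_2(t)=b(t,X_t)/c(t,X_t)$ and $\vartheta=\varphi_1\varphi_2$. The
following assumption is implied by $(C_1)$ and $(C_2)$ of \cite{KMM}:
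\begin{itemize}
\item[$(C)$] $c(t,X_t)\ne0$, $\varphi_1$ is a.s.\ locally square integrable, and
the pathwise integrals $\int_0^T\varphi_2\,dB^H$ exist.
\end{itemize}
With $\widetilde Y_t=\int_0^tc(s,X_s)^{-1}dX_s$, the estimate is
\begin{equation}\label{eq:est3}
\theta^{(3)}_T=\frac{\int_0^T\varphi_1\,d\widetilde Y}{\int_0^T\varphi_1^2\,ds}
=\theta+\frac{\int_0^T\vartheta\,dB^H}{\int_0^T\varphi_1^2\,ds}
+\frac{\int_0^T\varphi_1\,dW}{\int_0^T\varphi_1^2\,ds}.
\end{equation}

For martingale terms we use the strong law of large numbers
\cite[Chapter~2, \S6]{LS}: if $M$ is a continuous local martingale and
$\langle M\rangle_\infty=\infty$ a.s., then $M_T/\langle M\rangle_T\to0$ a.s.

\section{Auxiliary results on the growth of the fractional derivative}

In this section $H\in(0,1)$ is arbitrary, and $C$ denotes non-random constants
depending only on $H$ and $\alpha$. We begin with a deterministic inequality.

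\begin{lemma}\label{lem:mean}
Let $f$ be continuous on $[s,s+h]$, where $h>0$. Put
\[
N(u,v)=\frac{|f(u)-f(v)|}{(u-v)^H},\qquad
Q=\iint_{s<v<u<s+h}e^{N(u,v)^2/4}\,dv\,du,
\]
and suppose that $Q<\infty$. Then
\[
|f(s+h)-f(s)|\le\frac4H\,h^H\Big(\frac2H+\log\frac Q{h^2}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Passing to the function $h^{-H}f(s+h\,\cdot)$ replaces $Q$ by $Q/h^2$, so we may
take $s=0$ and $h=1$. Double integrals are over the triangle $0<v<u<1$. The
running mean $m(u)=u^{-1}\int_0^uf(v)\,dv$ satisfies
\[
m(0+)=f(0),\qquad m'(u)=\frac1{u^2}\int_0^u\big(f(u)-f(v)\big)\,dv .
\]
As $|f(u)-f(v)|\le u^HN(u,v)$, integration over $u$ gives
\[
|m(1)-f(0)|\le\frac1H\iint Nk,\qquad\text{where }k(u,v)=Hu^{H-2}.
\]
The function $k$ is a probability density on the triangle, and
\[
\iint k\log k=\int_0^1Hu^{H-1}\log(Hu^{H-2})\,du=\log H+\frac{2-H}H\le\frac2H .
\]
By Jensen's inequality, first for the square and then for the logarithm,
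\[
\frac14\Big(\iint Nk\Big)^2\le\iint\frac{N^2}4\,k
=\iint k\log\frac{e^{N^2/4}}k+\iint k\log k\le\log Q+\frac2H .
\]
Hence $|m(1)-f(0)|\le\frac2H(\frac2H+\log Q)^{1/2}$. Replacing $f$ by
$f(1-\cdot)$ changes neither $m(1)$ nor $Q$, so $|m(1)-f(1)|$ has the same
bound. Adding the two bounds completes the proof.
\end{proof}

We apply the lemma on all intervals simultaneously, using the weight
\[
L(t)=(t+e)\log(t+e).
\]

\begin{theorem}\label{thm:growth}
There is a random variable $\eta\ge1$ satisfying
\begin{equation}\label{eq:tail}
P\{\eta>x\}\le2e^{-x^2/2},\qquad x>0,
\end{equation}
such that, for all $\alpha\in(1-H,1)$ and $0\le s<t$, with $\delta=H+\alpha-1$,
\begin{align}
\Lambda_\alpha(s,t)&\le C\,(t-s)^\delta
 \Big(\eta+\sqrt{\log\tfrac{L(t)}{t-s}}\,\Big),\label{eq:local}\\
\Lambda_\alpha(s,t)&\le C\,(t+e)^\delta
 \big(\eta+\sqrt{\log\log(t+e)}\,\big).\label{eq:global}
\end{align}
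\end{theorem}

\begin{proof}
Define
\[
R=\int_0^\infty\frac1{L(u)^2}\int_0^u
\exp\Big\{\frac{(B^H_u-B^H_v)^2}{4(u-v)^{2H}}\Big\}\,dv\,du,
\qquad \eta=(1\vee\log R)^{1/2}.
\]
A standard normal variable $G$ has $Ee^{G^2/4}=\sqrt2$. Therefore
\[
ER=\sqrt2\int_0^\infty\frac{u\,du}{L(u)^2}
\le\sqrt2\int_0^\infty\frac{du}{(u+e)\log^2(u+e)}=\sqrt2 .
\]
For $x\ge1$, Markov's inequality gives
$P\{\eta>x\}=P\{R>e^{x^2}\}\le\sqrt2\,e^{-x^2}$. For $x<1$ the right-hand side
of \eqref{eq:tail} exceeds $1$. This proves \eqref{eq:tail}.

Fix a path with $R<\infty$; otherwise there is nothing to prove. Since $L$
increases, the quantity $Q$ of Lemma~\ref{lem:mean} for $f=B^H$ is at most
$L(t)^2R$ on every subinterval of $[0,t]$. Put $h=t-s$ and
$\rho=\eta+\sqrt{\log(L(t)/h)}\ge1$. For $0<r\le1$ the lemma on $[s,s+rh]$
yields
\begin{align*}
|B^H_{s+rh}-B^H_s|
&\le\frac4H(rh)^H\Big(\frac2H+\eta^2+2\log\frac{L(t)}{h}+2\log\frac1r\Big)^{1/2}\\
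&\le C\rho\,(rh)^H\big(1+\sqrt{\log(1/r)}\,\big).
\end{align*}
Substituting $u=s+rh$ in the definition of $\Lambda_\alpha$, we obtain
\[
\Lambda_\alpha(s,t)\le C\rho\,h^\delta
\Big(1+\int_0^1r^{\delta-1}\big(1+\sqrt{\log(1/r)}\,\big)\,dr\Big).
\]
The integral is finite because $\delta>0$, and \eqref{eq:local} follows.
Finally, write $h=y(t+e)$ with $0<y<1$. Then
$\log(L(t)/h)=\log(1/y)+\log\log(t+e)$, and $y^\delta\sqrt{\log(1/y)}$ is
bounded on $(0,1)$. Thus \eqref{eq:local} implies \eqref{eq:global}.
\end{proof}

The next statement contains \cite[Theorem~3]{KMM}, where $p>1$. Inequality
\eqref{eq:D4} is the tail condition $(D_4)$ of that paper, whose exponent
$\kappa/(2\gamma+\kappa)$ is our $\nu$.

\begin{corollary}\label{cor:KMM}
Let $0<H<1$, $1-H<\alpha<1$ and $p>0$. There is a random variable $\xi$ such
that, for all $0\le s<t$,
\[
\Big|\frac{B^H_t-B^H_s}{(t-s)^{1-\alpha}}
+\int_s^t\frac{B^H_u-B^H_s}{(u-s)^{2-\alpha}}\,du\Big|
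\le\big((t^{H+\alpha-1}(\log^+t)^p)\vee1\big)\,\xi .
\]
Moreover, for any $\nu\in(0,1)$ and $C_1>0$ there is $B_1>0$ such that
\begin{equation}\label{eq:D4}
P\{\xi>\varepsilon\}\le2\exp\Big\{-\frac{(\varepsilon-(2C_1+1)\varepsilon^\nu)^2}
{2B_1^2}\Big\}\qquad\text{for all }\varepsilon\ge1 .
\end{equation}
\end{corollary}

\begin{proof}
The ratio of $(t+e)^\delta(1+\sqrt{\log\log(t+e)})$ to
$(t^\delta(\log^+t)^p)\vee1$ is locally bounded and tends to zero at infinity.
By \eqref{eq:global} we can therefore take $\xi=K\eta$ with a constant
$K=K(H,\alpha,p)$. For $\varepsilon\ge1$ we have
$|\varepsilon-(2C_1+1)\varepsilon^\nu|\le(2C_1+1)\varepsilon$, so
\eqref{eq:tail} gives \eqref{eq:D4} with $B_1=(2C_1+1)K$.
\end{proof}

\begin{remark}
For $t-s\le1$ we have $\log\frac{L(t)}{t-s}\le|\log(t-s)|+2\log(t+e)$. Hence
\eqref{eq:local} also contains \cite[Theorem~1]{MRSS}, where the factor
$(\log(t+2))^\gamma$ appears with $\gamma>\frac12$, and it allows
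$\gamma=\frac12$.
\end{remark}

\begin{remark}
The order of growth in \eqref{eq:global} is exact. Indeed,
$\Lambda_\alpha(0,T)\ge T^{\alpha-1}|B^H_T|$, and
$\limsup_{T\to\infty}|B^H_T|/(T^H\sqrt{2\log\log T})=1$ a.s.\ by the law of the
iterated logarithm \cite{Orey}. The same holds for the derivative itself, since
\eqref{eq:int} with $f\equiv1$ gives
$\sup_s|(\D^{1-\alpha}_{T-}B^H_{T-})(s)|\ge\Gamma(2-\alpha)T^{\alpha-1}|B^H_T|$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:growth} applies unchanged to any continuous
process $S$, Gaussian or not, such that
$E\exp\{(S_u-S_v)^2/(4|u-v|^{2H})\}\le\sqrt2$ for all $u\ne v$.
\end{remark}

\section{Main results}

\subsection{Strong consistency in the general models}
For $1-H<\alpha<1$ and $T\ge3$ write
\[
\Phi_\alpha(f,T)=T^{H+\alpha-1}(\log\log T)^{1/2}
\int_0^T|(\D^\alpha_{0+}f)(s)|\,ds .
\]
By \eqref{eq:basic} and \eqref{eq:global}, on the almost sure event
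$\{\eta<\infty\}$ the integral \eqref{eq:int} converges absolutely whenever
$\Phi_\alpha(f,T)<\infty$, and
\begin{equation}\label{eq:key}
\Big|\int_0^Tf\,dB^H\Big|\le C\eta\,\Phi_\alpha(f,T),\qquad T\ge3 .
\end{equation}
As usual, the assumption that a ratio tends to zero includes that, for large
$T$, its numerator is finite and its denominator is positive.

\begin{theorem}\label{thm:cons}
\begin{enumerate}
\item[(a)] Let $c\equiv0$, let $(B)$ hold, and suppose that for some
$\alpha\in(1-H,1)$
\begin{equation}\label{eq:B4}
\frac{\Phi_\alpha(\varphi,T)}{\int_0^T\varphi^2\,ds}\to0
\quad\text{a.s. as }T\to\infty .
\end{equation}
Then a.s.\ $\theta^{(2)}_T$ is well defined for large $T$ and tends to $\theta$.
\item[(b)] Let $(C)$ hold, let $\int_0^\infty\varphi_1^2\,ds=\infty$ a.s., and
suppose that for some $\alpha\in(1-H,1)$
\begin{equation}\label{eq:C4}
\frac{\Phi_\alpha(\vartheta,T)}{\int_0^T\varphi_1^2\,ds}\to0
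\quad\text{a.s. as }T\to\infty .
\end{equation}
Then a.s.\ $\theta^{(3)}_T$ is well defined for large $T$ and tends to $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply \eqref{eq:key} with $f=\varphi$ in \eqref{eq:est2}. For (b),
apply it with $f=\vartheta$ in \eqref{eq:est3}. The last term of
\eqref{eq:est3} tends to zero by the law of large numbers for martingales.
\end{proof}

\begin{remark}
Conditions $(B_4)$ and $(C_4)$ of \cite{KMM} are \eqref{eq:B4} and
\eqref{eq:C4} with the larger factor $(\log T)^p$, $p>1$, in place of
$(\log\log T)^{1/2}$. So Theorem~\ref{thm:cons} contains Theorems~4 and~6 of
\cite{KMM}, and the proof of the main theorem is complete.
\end{remark}

\subsection{Strong consistency in the Ornstein--Uhlenbeck model}
This subsection does not depend on Section~3. Let $H>\frac12$ and consider
\[
dX_t=\theta\big(a(t)X_t+b(t)\big)\,dt+\gamma(t)\,dB^H_t,\qquad X_0=x_0,
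\]
with non-random measurable coefficients. From now on $c=a/\gamma$ and
$d=b/\gamma$. We make the following assumption, which is weaker than $(B_7)$ of
\cite{KMM}:
\begin{itemize}
\item[$(B')$] $a$ and $\gamma$ are bounded, $\inf\gamma>0$, $\inf|c|>0$, and $c$
and $d$ are continuously differentiable on $[0,\infty)$.
\end{itemize}
With $A(t)=\int_0^ta(s)\,ds$, the solution is the Gaussian process
\begin{equation}\label{eq:OU}
X_t=e^{\theta A(t)}\Big(x_0+\theta\int_0^tb(u)e^{-\theta A(u)}du
+\int_0^t\gamma(u)e^{-\theta A(u)}dB^H_u\Big).
\end{equation}
The last term is a Wiener integral. On bounded intervals its increments have
variance $O(|t-s|^{2H})$, because
$E(\int g\,dB^H)^2=H(2H-1)\iint g(u)g(v)|u-v|^{2H-2}du\,dv$. By Kolmogorov's
criterion, $\varphi=cX+d$ is a.s.\ locally H\"older continuous of order
$\frac12$.

We recall the maximum likelihood estimate. Let
$l_H(t,s)=c_Hs^{\frac12-H}(t-s)^{\frac12-H}$. For a suitable $c_H>0$, the
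process $M_t=\int_0^tl_H(t,s)\,dB^H_s$ is a continuous martingale in the
filtration of $B^H$, with $\langle M\rangle_t=t^{2-2H}$; see \cite{NVV}. Put
\[
J_t=\int_0^tl_H(t,s)\varphi(s)\,ds,\qquad
\chi_t=\frac{t^{2H-1}J'_t}{2-2H},\qquad
Z_t=\int_0^tl_H(t,s)\,dY_s=\theta J_t+M_t .
\]
The estimate is
\[
\theta^{(1)}_T=\frac{\int_0^T\chi\,dZ}{I_T}
=\theta+\frac{\int_0^T\chi\,dM}{I_T},\qquad
I_T=\int_0^T\chi^2\,d\langle M\rangle=\int_0^T\frac{(J'_t)^2\,t^{2H-1}}{2-2H}\,dt .
\]
Lemma~\ref{lem:J} of the Appendix shows that $J'$ exists and is adapted, and
that $I_T<\infty$ a.s. The next theorem contains \cite[Theorem~9]{KMM}; the case
of constant coefficients goes back to \cite{KLB}. Those papers study the Laplace
transform of $I_T$, whereas we compute one covariance.

\begin{theorem}\label{thm:OU}
Under $(B')$, for every $\theta\in\RR$, we have $\theta^{(1)}_T\to\theta$ a.s.
\end{theorem}

\begin{proof}
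By the law of large numbers for martingales, it suffices to show that
$I_\infty=\infty$ a.s. Consider the Gaussian variables
$U_n=n^{H-\frac12}(J_{n+1}-J_n)$, $n\ge1$. The Cauchy--Schwarz inequality gives
$U_n^2\le I_{n+1}-I_n$, so $U_n\to0$ on $\{I_\infty<\infty\}$. We claim that
$\operatorname{Var}U_n\ge\sigma^2$ for some $\sigma>0$ and all $n$. Given this,
Fatou's lemma yields
\[
P\{I_\infty<\infty\}\le\liminf_{n\to\infty}P\{|U_n|\le\varepsilon\}
\le\varepsilon/\sigma
\]
for every $\varepsilon>0$, and the theorem follows.

The claim concerns only the law of $B^H$. We may therefore use the
representation
\[
B^H_u=\kappa_H\int_\RR\big((u-r)_+^{H-\frac12}-(-r)_+^{H-\frac12}\big)\,dV_r
\]
of \cite{MVN}, where $V$ is a two-sided Wiener process and $\kappa_H>0$. Let
$\zeta=V_{n+1}-V_n$. For $0\le u\le n+1$ we get
$E\zeta B^H_u=\kappa_H\int_0^u(r-n)_+^{H-\frac12}dr$. Approximating the
integrand in \eqref{eq:OU} by step functions, we find that for $s\le n+1$
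\[
E\zeta\varphi(s)=\kappa_Hc(s)\int_0^se^{\theta(A(s)-A(u))}\gamma(u)
(u-n)_+^{H-\frac12}\,du .
\]
This vanishes for $s\le n$. On $(n,n+1)$ it has constant sign, and by $(B')$ its
modulus is at least $\kappa(s-n)^{H+\frac12}$, where $\kappa>0$ does not depend
on $n$. On the same interval $n^{H-\frac12}l_H(n+1,s)\ge c_H2^{\frac12-H}$.
Since $\zeta$ is standard normal,
\[
(\operatorname{Var}U_n)^{1/2}\ge|E\zeta U_n|
=n^{H-\frac12}\int_n^{n+1}l_H(n+1,s)\,|E\zeta\varphi(s)|\,ds
\ge\frac{2^{\frac12-H}c_H\kappa}{H+\frac32},
\]
which proves the claim.
\end{proof}

\appendix
\section{}

Here we check that the estimate of Section~4.2 is well defined.

\begin{lemma}\label{lem:J}
Let $\frac12<H<1$, let $\varphi$ be H\"older continuous of order $\frac12$ on
$[0,T]$, and put $w(r)=(r(1-r))^{\frac12-H}$. Then $J$ is absolutely continuous
on $[0,T]$, and for $0<t\le T$
\begin{equation}\label{eq:Jprime}
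J'_t=c_Ht^{1-2H}\int_0^1\Big((2-2H)w(r)\varphi(tr)
+(rw(r))'\big(\varphi(t)-\varphi(tr)\big)\Big)\,dr .
\end{equation}
Moreover, $t^{2H-1}J'_t$ is bounded on $(0,T]$, and so $I_T<\infty$.
\end{lemma}

\begin{proof}
We have $J_t=c_Ht^{2-2H}\int_0^1w(r)\varphi(tr)\,dr$. For $\varphi\in C^1$,
differentiate in $t$, write
$t\varphi'(tr)=\partial_r(\varphi(tr)-\varphi(t))$ and integrate by parts. The
boundary terms vanish, and we get \eqref{eq:Jprime}.

Since $|(rw(r))'|\le r^{\frac12-H}(1-r)^{-\frac12-H}$, the integrand in
\eqref{eq:Jprime} is bounded in modulus by the integrable function
$Kr^{\frac12-H}(1-r)^{-H}$. Here $K$ depends only on $T$ and on the H\"older
norm of $\varphi$ of order $\frac12$. A general $\varphi$ is a uniform limit of
smooth functions whose H\"older norms stay bounded. By dominated convergence,
the identity $J_t=\int_0^tJ'_s\,ds$, with $J'$ given by \eqref{eq:Jprime},
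passes to the limit. The same majorant shows that $t^{2H-1}J'_t$ is continuous
and bounded.
\end{proof}

\end{document}
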